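\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{float}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\newtcolorbox{algorithmbox}[1]{colback=black!3,colframe=black!60,
  boxrule=0.6pt,title={#1},fonttitle=\bfseries}

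\title{A Query-Optimal Projection-Free Online Algorithm\\
for Smooth Convex Sets in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization when the learner must always play a
feasible point but may query the feasible set only $Q$ times in $T$ rounds.
Online gradient descent and its projection-free variants make order $T$ queries.

We show that on a smooth set with a known rolling radius, $O(\sqrt T)$ tangent
queries in total give the optimal $O(\sqrt T)$ regret against adversarial
Lipschitz convex losses, independently of the dimension. More generally, let
$\omega(s)$ be a known bound on the error of a supporting halfspace at
distance $s$. For $G$-Lipschitz losses and diameter $D$, we obtain regret
$O(GD\sqrt T+GT\,\omega(s))$ with $s=D/\sqrt Q$, whenever $2\le Q\le T$ and
$\omega(s)\le s/9$. In high dimension, and under mild regularity of $\omega$,
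this bound is optimal for the class of such sets, even among randomized
learners that may query exact projections. For these classes, $o(T)$ queries
suffice for optimal regret if and only if $\omega(s)/s\to0$.
\end{abstract}

\section{Introduction}

We study online convex optimization over a convex body $\K\subset\R^d$ of
diameter at most $D$. In round $t$ the learner plays $x_t\in\K$, an adversary
chooses a convex loss $f_t$, and the learner observes a subgradient of norm at
most $G$. Online gradient descent has the optimal regret $O(GD\sqrt T)$ and
projects onto $\K$ in every round \cite{zinkevich2003}. Projection-free methods
make each access to $\K$ cheaper. We ask how many accesses are needed.

Hazan \cite{hazan2026} recently showed that one tangent can replace one
projection in offline optimization when $\K$ is $\rho$-smooth, meaning that a
ball of radius $\rho$ rolls freely inside it. The reason is that a supporting
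halfspace describes such a set to accuracy $O(s^2/\rho)$ within distance $s$.
This suggests reusing a tangent for many rounds. An error of $T^{-1/2}$ per
round allows a tangent to be kept over distance $T^{-1/4}$, or $T^{1/4}$
gradient steps, which points to $T^{3/4}$ queries.

We show that the correct number is $\sqrt T$. Our learner runs gradient descent
on a ball that is known to be feasible, and occasionally moves the ball using
one tangent. The ball need not approximate $\K$ well in any given round. The
key fact is that it can be moved so that its errors against any fixed
comparator have bounded \emph{signed sum}, however many moves are made.

Our main guarantee is as follows. For $2\le Q\le T$, a deterministic learner
that knows $\rho$ and makes $Q$ tangent queries has regret
\[
  O\!\left(GD\sqrt T+\frac{GD^2}{\rho}\cdot\frac TQ\right).
\]
It plays exactly feasible points and uses $O(d)$ arithmetic operations per
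round. This is a special case of a bound in terms of the error $\omega(s)$ of a
supporting halfspace at distance $s$, namely
\begin{equation}\label{eq:law}
  O\!\left(GD\sqrt T+GT\,\omega\!\left(D/\sqrt Q\right)\right),
\end{equation}
which holds when $\omega(s)\le s/9$ at $s=D/\sqrt Q$. For every regular
$\omega$ (Section~\ref{sec:lower}) we prove a matching lower bound in high
dimension. It applies even if each query may be an exact projection or a linear
optimization. In the worst case over these classes, a projection is therefore
worth only a constant number of tangents. For large $T$, the number of queries
needed for dimension-free regret $O(GD\sqrt T)$ is as follows.
\begin{center}
\begin{tabular}{lll}
Class of sets & Halfspace error & Queries\\ \hline
$\rho$-smooth, $\rho\le D/16$ & $s^2/(2\rho)$ & $\Theta((D/\rho)\sqrt T)$\\
H\"older smooth, $1<p<2$ & of order $s^p$ & $\Theta(T^{1/p})$\\
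all convex bodies & $s$ & $\Omega(T)$
\end{tabular}
\end{center}

Both bounds extend to moving comparators. They also extend to well-rounded
intersections of $m$ smooth sets that are queried separately. Such an
intersection may have corners, yet order $m\sqrt T$ queries suffice.

\subsection{Related work}

Our starting point is the tangent oracle and the certified interior ball of
Hazan \cite{hazan2026}, whose membership implementation we also use. That paper
spends one tangent per gradient step on a fixed strongly convex objective.
Replacing smooth constraints by interior balls goes back at least to Auslender,
Shefi and Teboulle \cite{auslender2010}.

The closest online result is that of Levy and Krause \cite{levykrause2019}.
They obtain $O(\sqrt T)$ regret over smooth sets by repairing each infeasible
gradient step with a tangent. For general bodies, Mhammedi
\cite{mhammedi2022,mhammedi2025} and Garber and Kretzu \cite{garberkretzu2022}
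obtain $\widetilde O(\sqrt T)$ regret from membership or separation oracles,
with constants that depend on the aspect ratio or the dimension. The query
bounds of all these methods are at least linear in $T$.

With only a linear-optimization oracle, online Frank--Wolfe has regret
$O(T^{3/4})$ \cite{hazankale2012}. Lower bounds and query--regret tradeoffs for
that oracle appear in \cite{weibel2026,sinha2026,aggarwal2026}. Our lower bound
concerns smooth sets and also allows projections. It hides random directions
in the standard way \cite{nemirovskiyudin1983,woodworthsrebro2016}.

Lazy algorithms save queries by rarely changing their decision. Kalai and
Vempala \cite{kalaivempala2005} use $O(\sqrt T)$ linear optimizations in
expectation against oblivious linear losses; see \cite{shermankoren2021} for
convex losses. Their regret bounds depend on the dimension in the Euclidean
setting. Against an adaptive adversary, $Q$ changes of decision force regret
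$\Omega(T/\sqrt Q)$ \cite{chen2020}. Our learner avoids this barrier because it
keeps moving between queries. Methods that save projections for a fixed
objective \cite{mahdavi2012,thekumparampil2020} evaluate it at infeasible
points, which our learner may not do.

Two of our tools have familiar counterparts. Accumulating projection residuals
resembles error feedback \cite{stich2018}. Lemma~\ref{lem:modulus} is an
analogue for sets of treating a weakly smooth function as a smooth one with an
additive error \cite{devolder2014}, and of the at most quadratic growth of the
modulus of smoothness of a norm \cite{figiel1976}.

\section{The Algorithm with Exact Tangents}\label{sec:main}

Throughout, $d\ge2$. We write $h_S(u):=\max_{z\in S}\ip uz$ and
$\K^\delta:=\K+\B(0,\delta)$. A \emph{supporting pair} $(q,n)$ consists of a
point $q\in\K$ and a unit vector $n$ with $\ip nq=h_\K(n)$. The body is
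\emph{$\rho$-smooth} if $\B(q-\rho n,\rho)\subseteq\K$ for every supporting
pair. Its \emph{modulus} is
\[
  \omega_\K(s):=\sup\bigl\{\dist(q+v,\K):
  (q,n)\text{ a supporting pair},\ \norm v\le s,\ \ip nv\le0\bigr\}.
\]
Every body has $\omega_\K(s)\le s$. A $\rho$-smooth body has
$\omega_\K(s)\le\sqrt{\rho^2+s^2}-\rho\le s^2/(2\rho)$.

We use the oracle of \cite{hazan2026}. A \emph{tangent query} takes $x\in\K$
and $y\in\R^d$ and returns the last feasible point $q$ of $[x,y]$. If $q\ne y$,
it also returns a vector $n$ for which $(q,n)$ is a supporting pair.

For $P\ge0$, the regret against comparators of path length $P$ is
\[
  \Reg_T(P):=\sup\Bigl\{\sum_{t=1}^T\bigl(f_t(x_t)-f_t(z_t)\bigr):
  z_t\in\K,\ \sum_{t<T}\norm{z_{t+1}-z_t}\le P\Bigr\}.
\]
Set $V:=\sqrt{D^2+DP}$. The usual static regret is the case $P=0$, $V=D$.

\begin{theorem}[Regret from $Q$ tangents]\label{thm:upper}
Let $\K\subset\R^d$ be a convex body with $\diam(\K)\le D$, and let $x_1\in\K$
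be given. Let $2\le Q\le T$ and $s:=V/\sqrt Q$. There is a deterministic learner
that plays only points of $\K$, makes at most $Q$ tangent queries, and has the
following guarantees for all convex losses with subgradients of norm at
most $G$.
\begin{enumerate}[label=(\alph*)]
\item If $\K$ is $\rho$-smooth, then
\[
  \Reg_T(P)\le\tfrac32\,GV\sqrt T+34\,GT\,s^2/\rho.
\]
\item If $\omega_\K(s)\le w$, where $0<w\le s/9$, then
\[
  \Reg_T(P)\le\tfrac32\,GV\sqrt T+613\,GT\,w.
\]
\end{enumerate}
The learner is given $G,D,P,T,Q$ and either $\rho$ or $w$. Each round uses one
subgradient and $O(d)$ arithmetic operations. The same bounds hold for the
regret on every interval of rounds.
\end{theorem}

The proof has three parts. An outer reduction shows that it suffices to move a
feasible ball in a suitable way. One tangent then implements each move.
Finally, a bound on the modulus supplies the ball in case (b).

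\subsection{The reduction to moving a ball}

Fix $\rho>0$ and $0\le\delta\le\rho/16$; for smooth sets, $\delta=0$. Call a
point $c$ \emph{safe} if $\B(c,\rho/2)\subseteq\K^\delta$. The safe points form
a convex set. Comparing support functions shows that a safe point satisfies
\[
  \B_c:=\B(c,\rho/2-\delta)\subseteq\K.
\]
The outer algorithm accesses $\K$ only through the following operation.

\begin{algorithmbox}{Rolling step}
Given a safe point $c$ and a unit vector $u$, return a safe point $c^+$ such
that, for all $z\in\K$,
\begin{equation}\label{eq:roll}
  \ip uz-h_{\B_c}(u)\le
  \frac4\rho\bigl(\norm{c-z}^2-\norm{c^+-z}^2\bigr)+4\delta.
\end{equation}
\end{algorithmbox}

The left side is the amount by which $z$ beats the ball in direction $u$. When
$\delta=0$, these amounts sum to at most $4D^2/\rho$ along any sequence of
consecutive steps.

\begin{algorithmbox}{Gradient descent on a rolling ball}
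Start with $x_1\in\K$, a safe point $c$, and $N=0$. The parameters are $\eta>0$
and $\Lambda\ge G$. In round $t$:
\begin{enumerate}
\item Play $x_t$ and observe $g_t\in\partial f_t(x_t)$.
\item With $S_t:=\conv(\B_c\cup\{x_t\})$, set
\[
  x_{t+1}:=\proj_{S_t}(x_t-\eta g_t),
  \qquad
  \nu_t:=(x_t-\eta g_t-x_{t+1})/\eta.
\]
\item Set $N\leftarrow N+\nu_t$. If $\norm N\ge\Lambda$, compute the rolling
step $c^+$ for $u=N/\norm N$, and set
\[
  c\leftarrow c+\frac{\norm N}{2\Lambda}(c^+-c),
  \qquad N\leftarrow0.
\]
\end{enumerate}
\end{algorithmbox}

The set $S_t$ is symmetric about the line through $c$ and $x_t$. Step~2
therefore reduces to projecting onto the hull of a disc and a point in a plane,
and takes $O(d)$ operations. The next proposition is proved in
Appendix~\ref{app:outer}.

\begin{proposition}[Rolling-step transfer]\label{prop:outer}
Suppose that $\diam(\K)\le D$, $\rho\le D$, and $\norm{g_t}\le G$. The algorithm
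plays points of $\K$ and takes at most $GT/\Lambda$ rolling steps. On every
interval of rounds, its regret against comparators of path length $P$ is at most
\[
  \frac{V^2}{\eta}+\frac{\eta G^2T}{2}+\frac{17\Lambda V^2}{\rho}+4\delta GT.
\]
\end{proposition}

\subsection{The rolling step from one tangent}

A \emph{$(\rho,\delta)$-tangent} along the ray from $c$ in direction $u$ is a
point $q=c+Lu$, $L\ge0$, together with a unit vector $n$ such that
\begin{equation}\label{eq:tangent}
  \ip n{z-q}\le\delta\quad\text{for all }z\in\K,
  \qquad
  \B(q-\rho n,\rho)\subseteq\K^\delta.
\end{equation}
On a $\rho$-smooth body, a tangent query on $[c,c+2Du]$ returns a
$(\rho,0)$-tangent.

\begin{algorithmbox}{One-tangent rolling step}
Given a safe point $c$ and a unit vector $u$, write $b:=\rho/2$.
\begin{enumerate}
\item Obtain a $(\rho,\delta)$-tangent $q=c+Lu$, $n$, and set $\gamma:=\ip nu$.
\item Return
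\[
  c^+:=c+\frac b4\,(u-\lambda n),
  \qquad\text{where}\qquad
  \lambda:=\frac{b\,(5-2\gamma)}{4L-b}.
\]
\end{enumerate}
\end{algorithmbox}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=1.05,font=\small]
  \draw[fill=black!5] (0,-2) circle[radius=2];
  \draw[dashed] (-4,0) -- (2.6,0);
  \draw[very thick] (-2.4,-1.8) circle[radius=1];
  \draw[thick,dotted] (-0.2,-1.1) circle[radius=1];
  \draw[->,thick] (-2.4,-1.8) -- (0,0) node[pos=0.55,above left] {$Lu$};
  \draw[->,thick] (0,0) -- (0,0.7) node[right] {$n$};
  \draw[dotted] (-2.4,-1.8) -- (-0.2,-1.1);
  \fill (-2.4,-1.8) circle[radius=1.4pt] node[left] {$c$};
  \fill (-2.2,-1.736) circle[radius=1.4pt] node[below] {$\ c^+$};
  \fill (-0.2,-1.1) circle[radius=1.4pt] node[right] {$c'$};
  \fill (0,0) circle[radius=1.4pt] node[above left] {$q$};
  \node at (0.2,-3) {$\B(q-\rho n,\rho)$};
\end{tikzpicture}
\caption{The tangent ball has twice the radius of the moving ball, which leaves
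room to choose a second safe point $c'$ inside it. The step moves $c$ part of
the way to $c'$.}
\end{figure}

\begin{lemma}[One tangent moves the ball]\label{lem:roll}
The point $c^+$ is safe and satisfies \eqref{eq:roll}.
\end{lemma}

\begin{proof}
We first bound $\lambda$ and then check the two claims.

\paragraph{The multiplier.}
Since $c+(b-\delta)n\in\K$, the first condition in \eqref{eq:tangent} gives
$L\gamma\ge b-2\delta\ge3b/4$. Hence $0<\gamma\le1$, $L\ge3b/4$, and
$\lambda>0$. On $[0,1]$ we have $\gamma(5-2\gamma)\le3$. Therefore
\begin{equation}\label{eq:lambda}
  \lambda\gamma\Bigl(L-\frac b4\Bigr)\le\frac{3b}4,
  \qquad
  \lambda=\frac{b\gamma(5-2\gamma)}{4L\gamma-b\gamma}
  \le\frac{3b}{3b-8\delta}\le1+\frac{4\delta}b\le\frac32.
\end{equation}
In particular, $\lambda^2\le1+10\delta/b$.

\paragraph{Safety.}
The vector $2\gamma n-u$ has norm one, so
$v:=\frac34n+\frac14(2\gamma n-u)$ has norm at most one. For $c':=q-2bn+bv$ we
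thus have $\B(c',b)\subseteq\B(q-\rho n,\rho)$, and $c'$ is safe. Expanding,
\[
  c'-c=\Bigl(L-\frac b4\Bigr)u-\frac b4(5-2\gamma)\,n
      =\Bigl(L-\frac b4\Bigr)(u-\lambda n).
\]
As $L-b/4\ge b/4$, the point $c^+$ lies on $[c,c']$ and is safe.

\paragraph{The distance inequality.}
Let $z\in\K$. Then $\ip n{z-c}\le L\gamma+\delta$, and so
\begin{align*}
  \frac2b\bigl(\norm{c-z}^2-\norm{c^+-z}^2\bigr)
  &=\ip{u-\lambda n}{z-c}-\frac b8\bigl(1-2\lambda\gamma+\lambda^2\bigr)\\
  &\ge\ip u{z-c}-\lambda\gamma\Bigl(L-\frac b4\Bigr)
     -\lambda\delta-\frac b8(1+\lambda^2)\\
  &\ge\ip u{z-c}-b-3\delta,
\end{align*}
where the last line uses \eqref{eq:lambda}. Since
$h_{\B_c}(u)=\ip uc+b-\delta$ and $2/b=4/\rho$, this is \eqref{eq:roll}.
\end{proof}

\subsection{From the modulus to a tangent ball}

A bound on the modulus at a single scale gives an approximate tangent ball,
whose radius can be much larger than that scale.

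\begin{lemma}[Approximate tangent ball]\label{lem:modulus}
Suppose that $\omega_\K(s)\le w$, where $0<w\le s/9$. Set $\rho:=s^2/(18w)$ and
$\delta:=w/4$. Then $\delta\le\rho/16$, and every supporting pair satisfies
\eqref{eq:tangent}.
\end{lemma}

\begin{proof}
The first claim is $72w^2\le s^2$. For the second, translate so that $q=0$. We
must show that every unit vector $v$ at angle $\phi\in[0,\pi]$ from $n$
satisfies
\[
  h_\K(v)\ge\rho(1-\cos\phi)-\delta.
\]
Let $\alpha_0:=3w/s\le1/3$. If $\phi<\alpha_0$, then
$\rho(1-\cos\phi)\le\rho\alpha_0^2/2=\delta$, and $h_\K(v)\ge0$ suffices.

Otherwise write $\phi=k\alpha$, with $k$ an integer and
$\alpha_0\le\alpha\le2\alpha_0$. Let $v_0=n,v_1,\dots,v_k=v$ be equally spaced
on a great circle, and choose supporting pairs $(q_i,v_i)$ with $q_0=0$. Move
from $q_i$ by distance $s$ along the component of $v_{i\pm1}$ orthogonal to
$v_i$. The resulting point is within $w$ of $\K$, so
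\[
  h_\K(v_{i\pm1})\ge\ip{v_{i\pm1}}{q_i}+s\sin\alpha-w
  \ge\ip{v_{i\pm1}}{q_i}+w.
\]
Thus $h_\K(v_1)\ge w$. Since $v_{i+1}+v_{i-1}=2\cos\alpha\;v_i$, we also have
\[
  h_\K(v_{i+1})+h_\K(v_{i-1})-2\cos\alpha\;h_\K(v_i)\ge2w
  \qquad(0<i<k).
\]
Let $y_i:=h_\K(v_i)-\rho(1-\cos i\alpha)$. Because
$\rho(1-\cos\alpha)\le2\rho\alpha_0^2=w$, it follows that $y_0=0$, $y_1\ge0$,
and $\eps_i:=y_{i+1}+y_{i-1}-2\cos\alpha\;y_i\ge0$. Solving this recurrence
gives
\[
  y_k\sin\alpha=y_1\sin k\alpha+\sum_{i=1}^{k-1}\eps_i\sin\bigl((k-i)\alpha\bigr).
\]
Every term is nonnegative, as $k\alpha\le\pi$. Hence $y_k\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\delta=0$ in case (a), and take $\rho,\delta$ from
Lemma~\ref{lem:modulus} in case (b). A tangent query on a segment of length
$2D$ then returns a $(\rho,\delta)$-tangent. In particular, $\K$ contains a
ball of radius $\rho-\delta$, so $\rho\le D$. One query from $x_1$, in any
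direction, gives the initial safe point $c=q-(\rho/2)n$. By
Lemma~\ref{lem:roll}, each rolling step costs one further query.

Apply Proposition~\ref{prop:outer} with $\eta=V/(G\sqrt T)$ and
$\Lambda=2GT/Q$. There are at most $1+Q/2\le Q$ queries, and the regret is at
most
\[
  \tfrac32GV\sqrt T+34\,GTs^2/\rho+4\delta GT.
\]
This proves (a). In case (b), the last two terms sum to $613\,GTw$.
\end{proof}

\section{Implementation from constraint and membership queries}

We first allow corners. Suppose that $\K=\K_1\cap\dots\cap\K_m$, and that each
query is made to one of the bodies $\K_i$. The learner keeps one ball for each
constraint and moves it according to that constraint's share of the residual.

\begin{theorem}[Intersections]\label{thm:corners}
Let $\diam(\K_i)\le D$ for all $i$, and let a ball $\B(x_1,r)\subseteq\K$ be
given. Let $2m\le Q\le T$ and $s:=V\sqrt{m/Q}$. Suppose that all the $\K_i$
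satisfy hypothesis (a), or all satisfy hypothesis (b), of
Theorem~\ref{thm:upper}, with common parameters. Then a deterministic learner
that plays in $\K$ and makes at most $Q$ tangent queries in total attains the
corresponding bound, with its second term multiplied by $D/r$.
\end{theorem}

\begin{proof}
Keep a safe point $c_i$ and a vector $N_i$ for each $\K_i$. In Step~2, project
onto
\[
  S_t:=\bigcap_{i=1}^mS_{t,i},
  \qquad
  S_{t,i}:=\conv\bigl(\B_{c_i}\cup\B(x_1,r)\cup\{x_t\}\bigr)\subseteq\K_i.
\]
This is an explicit convex program and needs no queries. The sets $S_{t,i}$
have a common interior point, so $\nu_t=\sum_i\nu_{t,i}$, with $\nu_{t,i}$ in
the normal cone of $S_{t,i}$ at $x_{t+1}$. Since $x_t\in S_t$, we have
$\norm{\nu_t}\le G$. It follows that
$\ip{\nu_{t,i}}{x_{t+1}}\ge h_{\B_{c_i}}(\nu_{t,i})$ and
\[
  r\sum_i\norm{\nu_{t,i}}\le\sum_i\ip{\nu_{t,i}}{x_{t+1}-x_1}
  =\ip{\nu_t}{x_{t+1}-x_1}\le GD.
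\]
Run Step~3 for each $i$ on the vectors $\nu_{t,i}$, with $\Lambda=2GDT/(rQ)$,
and choose $\eta,\rho,\delta$ as before. By Lemma~\ref{lem:ball} there are at
most $m+Q/2\le Q$ queries. Inequality~\eqref{eq:ogd}, together with
Lemma~\ref{lem:ball} for each $i$, bounds the regret by
\[
  \tfrac32GV\sqrt T+\frac{17m\Lambda V^2}\rho+\frac{4\delta GDT}r
  =\tfrac32GV\sqrt T+\frac Dr\,GT\Bigl(\frac{34s^2}\rho+4\delta\Bigr).
  \qedhere
\]
\end{proof}

We next return to a single body and replace tangents by exact membership
queries. The slack $\delta$ in \eqref{eq:tangent} absorbs the approximation
error.

\begin{corollary}[Membership queries]\label{cor:membership}
Let $\K$ be $\rho$-smooth, with $\B(0,r)\subseteq\K\subseteq\B(0,R)$ for known
$r\le\rho\le R$, and let $T\ge(2R/\rho)^2$. A deterministic learner that plays
in $\K$ has static regret $O(GR\sqrt T)$ and makes
\[
  O\!\left(\frac{dR}{\rho}\sqrt T\,\log\frac{dTR}{r}\right)
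\]
membership queries in total.
\end{corollary}

\begin{proof}
Let $x\in\K$ and $y\notin\K$ satisfy $\norm{y-x}\le2R$, and let $(q,n)$ be the
exact tangent on $[x,y]$. For $0<\eps\le r$, the deterministic procedure of
\cite[Lemma~B.1]{hazan2026} uses $O(d\log(d+R/r+R/\eps))$ membership queries.
It returns $\widehat q\in[x,q]$ and a unit vector $\widetilde n$ with
$\norm{\widehat q-q}\le\eps$ and $\norm{\widetilde n-n}\le\eps/(2R+\rho)$. Then
$\ip{\widetilde n}{z-\widehat q}\le2\eps$ on $\K$, and
$\widehat q-\rho\widetilde n$ is within $2\eps$ of $q-\rho n$. So the output is
a $(\rho,2\eps)$-tangent.

Start from $x_1=0$. All our rays begin at interior points, so they leave $\K$
before length $2R$. Take $D=2R$, $\eps=r/(32\sqrt T)$, $\delta=2\eps$, and
$Q=\lceil(D/\rho)\sqrt T\rceil$ in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Call $\omega:(0,\infty)\to(0,\infty)$ \emph{regular} if $\omega(t)/t$ is
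nondecreasing, $\omega(t)/t^2$ is nonincreasing, and $\omega(\ell)=\ell$ for
some $\ell\le D/8$. Examples are $\omega(t)=\ell(t/\ell)^p$ for $1\le p\le2$.
The last condition ensures that bodies with this modulus fit in diameter $D$.
Let $\mathcal C_\omega$ be the class of convex bodies of diameter at most $D$
with $\omega_\K\le\omega$.

We give the learner more power than our algorithms use. The feasible set is an
intersection of $m\ge1$ bodies from $\mathcal C_\omega$, and a ball of radius
$D/10$ inside it is given. A query selects one of the bodies and asks for
membership, separation, a tangent, a linear optimization, or a Euclidean
projection. An oracle may return any correct answer, and a tangent query from
an infeasible point reports the infeasibility. The learner may be randomized,
but its plays must be feasible almost surely on every instance.

\begin{theorem}[Lower bound for all five oracles]\label{thm:lower}
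There are absolute constants $c_0,C_0>0$ with the following property. Let
$\omega$ be regular, let $Q\le T$, and suppose that $s:=V\sqrt{m/Q}\le\ell$ and
$d\ge C_0(DQ/\omega(s))^2\log(2Q)$. For every learner that makes at most $Q$
queries, there is an instance with a fixed sequence of $G$-Lipschitz linear
losses on which
\[
  \mathbb E\,\Reg_T(P)\ge c_0\bigl(GV\sqrt T+GT\,\omega(s)\bigr).
\]
For deterministic learners, $d\ge6Q+2$ suffices. If $\omega(t)=t^2/(2\rho)$
with $\rho\le D/16$, the class $\mathcal C_\omega$ may be replaced by the
$\rho$-smooth bodies of diameter at most $D$.
\end{theorem}

Where both sets of hypotheses hold, this matches Theorem~\ref{thm:upper}, and
it matches Theorem~\ref{thm:corners} when $D/r$ is bounded. The hard body has
an almost flat face that extends in many orthogonal directions. The losses
reveal these directions one at a time. The comparator uses all of them, while
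the learner can use a direction only after a query confirms that the face
extends that way. The following body, constructed in Appendix~\ref{app:tip},
rounds off the face.

\begin{lemma}[A rounded tip]\label{lem:tip}
Let $\omega$ be regular and let $e$ be a unit vector. There is a convex body
$M\ni0$ of diameter at most $0.6D$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every compact convex $C$, $\omega_{C+M}\le\omega$. If
$\omega(t)=t^2/(2\rho)$, then $C+M$ is $\rho$-smooth.
\item If $0<\sigma\le\ell$, $\theta=\omega(\sigma)/(3\sigma)$, and $v\perp e$ is
a unit vector, then $h_M(e+\theta v)\le\omega(\sigma)/9$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to obtain each of the two terms on some instance. Put $a:=D/10$,
$o:=-2ae$, and $k:=1+\lfloor P/D\rfloor$. Then $V^2/2\le kD^2\le V^2$, and
$k\le Q/m$ because $s\le D$. A comparator that is constant on each of $k$
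consecutive epochs has path length at most $P$.

\paragraph{The first term.}
This argument is standard \cite{zhang2018}. Let every body be $\B(o,a)+M$, and
use the losses $\pm G\ip e{x-o}$ with independent uniform signs. The learner's
expected loss is zero. By Khintchine's inequality, the better of $o\pm ae$
gains at least $Ga\sqrt{\lfloor T/k\rfloor/2}$ in expectation on an epoch of
$\lfloor T/k\rfloor$ rounds. The expected regret is thus at least
$GV\sqrt T/29$. If $5Q/m>T$, then $T\omega(s)\le Ts\le V\sqrt{5T}$ and we are
done. Assume from now on that $5Q/m\le T$.

\paragraph{The bodies and the losses.}
Use $k$ epochs, each of $n_0:=\lceil4Q/(mk)\rceil$ phases. The number of phases
$J:=kn_0$ lies in $[4Q/m,5Q/m]$. Each phase has $\lfloor T/J\rfloor$ rounds, so
the phases cover at least $T/2$ rounds. Any remaining rounds have zero loss. Set
\[
  \sigma:=\frac s{32},\qquad w:=\omega(\sigma),\qquad
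  \theta:=\frac w{3\sigma},\qquad \zeta:=\frac w{90aJ}.
\]
Then $\sigma\sqrt{n_0}\le a$ and $\omega(s)/1024\le w\le\sigma$.

Let $e_1,\dots,e_J$ be a uniformly random orthonormal system in $e^\perp$. Let
$v_j$ be the sum of $\sigma e_i$ over the phases $i\le j$ in the same epoch as
$j$, so that $\norm{v_j}\le a$. Define
\[
  p_j:=(1-j\zeta)v_j+j\zeta o,\qquad
  C_j:=\conv\bigl(\B(o,a)\cup\{0,p_1,\dots,p_j\}\bigr),\qquad
  \K^{(j)}:=C_j+M.
\]
For $0\le j\le J$, we have $\diam(C_j)\le4a$. Hence $\K^{(j)}$ belongs to
$\mathcal C_\omega$, and it contains the given ball $\B(o,a)$. In the
\emph{true instance}, all $m$ bodies equal $\K^{(J)}$. The loss throughout
phase $j$ is $-\frac G2\ip{e+\theta e_j}x$.

\paragraph{Queries do not reveal later phases.}
For any query to a body $\K$, we can fix a correct answer and a unit vector
$n$, its \emph{certificate}, such that the answer stays correct for every
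convex body $\K'\supseteq\K$ with
\begin{equation}\label{eq:certificate}
  \K'\setminus\K\subseteq\{z:\ip nz<h_\K(n)\}.
\end{equation}
For linear optimization, $n$ is the direction being maximized. For a query at
an infeasible point, it is the direction to that point from its projection. For
a segment that starts in $\K$ and leaves it, $n$ is the normal of a hyperplane
separating $\K$ from the infeasible part of the segment. In the remaining
cases, any $n$ will do.

Define the \emph{ideal run} by answering every query in phase $j$ as for
$\K^{(j)}$. Through the end of phase $j$, this run depends only on
$e_1,\dots,e_j$ and the learner's randomness. Given these, each later $e_i$ is
uniform on the unit sphere of a subspace of dimension at least $d-J$. Let $E$
be the event that, for every $j$, all certificates $n$ from phase $j$ satisfy
$|\ip n{e_i}|<\zeta$ for all $i>j$. Concentration on the sphere gives
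\[
  \Pr(E^c)\le2QJ\exp\bigl(-(d-J)\zeta^2/2\bigr)\le1/20
\]
when $C_0$ is large enough.

Assume $E$. Let $n$ be a certificate from phase $j$, and let $l>j$. Set $v=v_j$
if $j$ and $l$ are in the same epoch, and $v=0$ otherwise. Then
$p:=(1-j\zeta)v+j\zeta o$ lies in $C_j$, and
\[
  p_l=(1-\xi)p+\xi o+(1-l\zeta)(v_l-v),
  \qquad
  \xi:=\frac{(l-j)\zeta}{1-j\zeta}\in[(l-j)\zeta,1].
\]
We have $\ip no\le h_{C_j}(n)-a$ and
$|\ip n{v_l-v}|<(l-j)\sigma\zeta\le\xi a$. Hence $\ip n{p_l}<h_{C_j}(n)$. As
this holds for all $l>j$, condition~\eqref{eq:certificate} holds for
$\K=\K^{(j)}$ and each $\K'=\K^{(l)}$. On $E$, the answers from phase $j$ are
therefore correct for all these larger bodies.

In each phase $j\le l$, let the oracle for $\K^{(l)}$ return the answer for
$\K^{(j)}$ whenever that answer is correct. On $E$, the run on the true
instance is then the ideal run.

\paragraph{Unconfirmed directions cannot be played.}
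Call a phase \emph{confirmed} if each of the $m$ bodies is queried during it.
At most $Q/m\le J/4$ phases are confirmed. Suppose that $E$ holds and that body
$i$ is not queried in phase $j$. Replace that body by $\K^{(j-1)}$, keeping the
other bodies and the losses. The run on this instance agrees with the ideal run
through phase $j$, and its feasible set is $\K^{(j-1)}$. There are finitely
many pairs $(i,j)$. Thus, almost surely on $E$, all plays in an unconfirmed
phase $j$ lie in $\K^{(j-1)}$.

\paragraph{The regret.}
Consider the reward $\ip{e+\theta e_j}x$ in phase $j$. It is at most $0$ on
$C_{j-1}$ and at most $\theta\sigma=w/3$ on $C_J$. By
Lemma~\ref{lem:tip}(ii), it is at most $w/9$ on $\K^{(j-1)}$ and at most
$w/9+w/3$ on $\K^{(J)}$. The learner's expected average reward is at most
\[
  \frac w9+\frac w3\Bigl(\frac14+\frac1{20}\Bigr)=\frac{19w}{90}.
\]
In each epoch, let the comparator be $p_l$, where $l$ is the last phase of that
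epoch. Its reward in every round is
$(1-l\zeta)w/3-2al\zeta\ge w/3-3aJ\zeta=27w/90$. The expected regret is
therefore at least
\[
  \frac G2\cdot\frac T2\cdot\frac{8w}{90}\ge\frac{GT\,\omega(s)}{45\cdot1024},
\]
and some fixed choice of $e_1,\dots,e_J$ attains this value.

For a deterministic learner, choose $e_j$ at the start of phase $j$ of the
ideal run, orthogonal to $e$, to the earlier $e_i$, and to all earlier
certificates. This is possible when $d\ge6Q+2$, and it makes $E$ hold.
\end{proof}

\begin{corollary}[Queries needed for optimal regret]\label{cor:count}
Fix $D$ and a regular $\omega$, and let $m=1$. Let $Q^\star(T)$ be the least
number of queries with which expected static regret $2GD\sqrt T$ can be
guaranteed on $\mathcal C_\omega$ in every dimension. The following statements
hold as $T\to\infty$, both for tangent queries alone and for all five oracles.
\begin{enumerate}[label=(\roman*)]
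\item $Q^\star(T)=o(T)$ if and only if $\omega(t)/t\to0$ as $t\to0$.
\item If $\omega(t)=\ell(t/\ell)^p$ with $1<p\le2$, then
$Q^\star(T)=\Theta(T^{1/p})$.
\item For the class of $\rho$-smooth bodies with $\rho\le D/16$,
$Q^\star(T)=\Theta((D/\rho)\sqrt T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $\omega(t)/t\to0$, and define $s_T$ by
$\omega(s_T)=D/(1226\sqrt T)$. Then
\[
  D^2/s_T^2=T\,\bigl(1226\,\omega(s_T)/s_T\bigr)^2=o(T).
\]
For large $T$, Theorem~\ref{thm:upper}(b) gives
$Q^\star(T)\le\lceil D^2/s_T^2\rceil$.

Conversely, suppose that $Q\le T$ queries suffice, and increase $Q$ to
$\lceil(D/\ell)^2\rceil$ if it is smaller. Theorem~\ref{thm:lower} gives
$c_0\,\omega(D/\sqrt Q)\le2D/\sqrt T$. If $\omega(t)/t$ does not tend to zero,
it is bounded below, and so $Q=\Omega(T)$. Substituting the specific moduli
into these two bounds gives (ii) and (iii).
\end{proof}

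\section{Conclusion}

For the classes above, the error of a supporting halfspace at the single scale
$D/\sqrt Q$ determines the dimension-free regret attainable with $Q$ queries.
Tangents attain this regret, and projections improve it by at most a constant
factor.

Our learner must know a valid smoothness bound, because it plays points that it
has never tested. The lower bound needs the dimension to grow with $Q$, and says
nothing about a fixed dimension. For intersections, we have not shown that the
factor $D/r$ is necessary, and we have not treated a single oracle that hides
the individual constraints.

\appendix

\section{The rolling-step reduction}\label{app:outer}

Fix an interval $I$ of rounds and comparators $z_t\in\K$ of path length at most
$P$. Suppose that the functions $F_t$ are $A_1$-Lipschitz on $\K$ and take
values in a common interval of length $A_0$. Summation by parts gives
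\begin{equation}\label{eq:parts}
  \sum_{t\in I}\bigl(F_t(z_t)-F_{t+1}(z_t)\bigr)\le A_0+A_1P.
\end{equation}
Let $c_t$ and $N_t$ be the values of $c$ and $N$ at the start of round $t$, and
write $h_t:=h_{\B_{c_t}}$.

\begin{lemma}[Total error of the ball]\label{lem:ball}
Let $\diam(\K)\le D$ and $\rho\le D$. Run Step~3 on arbitrary vectors $\nu_t$ of
norm at most $\Lambda$, and let $W:=\sum_{t=1}^T\norm{\nu_t}$. Every $c_t$ is
safe, there are at most $W/\Lambda$ rolling steps, and
\[
  \sum_{t\in I}\bigl(\ip{\nu_t}{z_t}-h_t(\nu_t)\bigr)
  \le\frac{17\Lambda V^2}\rho+4\delta W.
\]
\end{lemma}

\begin{proof}
Write $N'_t:=N_t+\nu_t$. We always have $\norm{N_t}<\Lambda$, so
$\vartheta:=\norm{N'_t}/(2\Lambda)\le1$. Each update of $c$ is thus a convex
combination of safe points. Let $\mu_t:=\norm{N'_t}$ if round $t$ takes a
rolling step, and $\mu_t:=0$ otherwise. The triangle inequality gives
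$\sum_t\mu_t\le W$, which bounds the number of steps.

Define
\[
  \Phi_t(z):=\frac{8\Lambda}\rho\norm{c_t-z}^2+h_t(N_t)-\ip{N_t}z.
\]
We claim that, for all $z\in\K$,
\begin{equation}\label{eq:potential}
  \ip{\nu_t}z-h_t(\nu_t)\le\Phi_t(z)-\Phi_{t+1}(z)+4\delta\mu_t.
\end{equation}
Subadditivity of $h_t$ gives
\[
  \ip{\nu_t}z-h_t(\nu_t)
  \le\bigl(h_t(N_t)-\ip{N_t}z\bigr)+\bigl(\ip{N'_t}z-h_t(N'_t)\bigr).
\]
In a round without a rolling step, this is \eqref{eq:potential}. In a round
with one, multiply \eqref{eq:roll} by $\mu_t=2\Lambda\vartheta$ and use the
convexity of the squared distance:
\begin{align*}
  \ip{N'_t}z-h_t(N'_t)
  &\le\frac{8\Lambda}\rho\,\vartheta
      \bigl(\norm{c_t-z}^2-\norm{c^+-z}^2\bigr)+4\delta\mu_t\\
  &\le\frac{8\Lambda}\rho
      \bigl(\norm{c_t-z}^2-\norm{c_{t+1}-z}^2\bigr)+4\delta\mu_t.
\end{align*}
Since $N_{t+1}=0$, the claim follows.

On $\K$ we have $|h_t(N_t)-\ip{N_t}z|\le\Lambda D$. As $\rho\le D$, the
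functions $\Phi_t$ satisfy \eqref{eq:parts} with $A_0=10\Lambda D^2/\rho$ and
$A_1=17\Lambda D/\rho$. Summing \eqref{eq:potential} at $z=z_t$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Since $x_t\in S_t$, we have $\norm{\nu_t}\le\norm{g_t}\le G\le\Lambda$. So
Lemma~\ref{lem:ball} applies with $W\le GT$. By induction, $S_t\subseteq\K$,
and all plays are feasible.

The identity $x_t-x_{t+1}=\eta(g_t+\nu_t)$ gives
\[
  2\eta\ip{g_t+\nu_t}{x_{t+1}-z}
  =\norm{x_t-z}^2-\norm{x_{t+1}-z}^2-\norm{x_t-x_{t+1}}^2.
\]
Also, $2\eta\ip{g_t}{x_t-x_{t+1}}\le\eta^2G^2+\norm{x_t-x_{t+1}}^2$. Add these
relations at $z=z_t$, sum over $I$, and apply \eqref{eq:parts} with
$F_t(z)=\norm{x_t-z}^2/(2\eta)$. By convexity of the losses,
\begin{equation}\label{eq:ogd}
  \sum_{t\in I}\bigl(f_t(x_t)-f_t(z_t)\bigr)
  \le\frac{V^2}\eta+\frac{\eta G^2T}2+\sum_{t\in I}\ip{\nu_t}{z_t-x_{t+1}}.
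\end{equation}
The vector $\nu_t$ is normal to $S_t$ at $x_{t+1}$, and
$\B_{c_t}\subseteq S_t$. Hence $\ip{\nu_t}{x_{t+1}}\ge h_t(\nu_t)$, and
Lemma~\ref{lem:ball} bounds the last sum.
\end{proof}

\section{Construction of the rounded tip}\label{app:tip}

\begin{proof}[Proof of Lemma~\ref{lem:tip}]
A regular $\omega$ is continuous, and $\omega(t)\le t$ on $(0,\ell]$. For
$0<t\le\ell$, set
\[
  \rho_t:=\frac{2t^2}{\omega(t)},\qquad
  \delta_t:=\frac{\omega(t)}6,\qquad
  B_t:=\B\bigl(-(\rho_t+\delta_t)e,\rho_t\bigr).
\]
Let $M$ be the closed convex hull of these balls. It contains $0$ because
$-\delta_te\in B_t$ and $\delta_t\to0$. Both $\rho_t$ and $\delta_t$ are
nondecreasing, and $\delta_t\le\rho_t$. Consequently,
\begin{equation}\label{eq:nested}
  B_{t'}\subseteq B_t+\B(0,\delta_t)\qquad(t'\le t).
\end{equation}
Taking $t=\ell$ gives $\diam(M)\le13\ell/3\le0.6D$.

\paragraph{The modulus.}
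Let $\K=C+M$. For $t\ge\ell$, we have $\omega_\K(t)\le t\le\omega(t)$. Now fix
$t\le\ell$. The balls $B_{t'}$ with $t'\ge t$ have radius at least $\rho_t$, so
their convex hull is a compact union of balls of radius $\rho_t$. By
\eqref{eq:nested}, every point of $\K$ is within $\delta_t$ of a ball
$\B(y,\rho_t)\subseteq\K$.

Choose such a ball for a supporting pair $(q,n)$, and write $x:=q-y$. Then
$\norm x\le\rho_t+\delta_t$ and $\ip nx\ge\rho_t$. Hence
\[
  \norm{x-\rho_tn}^2\le\norm x^2-\rho_t^2\le3\rho_t\delta_t.
\]
If $\norm v\le t$ and $\ip nv\le0$, then
\[
  \norm{x+v}^2-\rho_t^2
  \le3\rho_t\delta_t+2\ip{x-\rho_tn}v+t^2
  \le6\rho_t\delta_t+2t^2.
\]
Therefore $\dist(q+v,\K)\le3\delta_t+t^2/\rho_t=\omega(t)$. If
$\omega(t)=t^2/(2\rho)$, then every $\rho_t$ equals $4\rho$. In that case $\K$
is the sum of a convex set and a ball of radius $\rho$, and so is $\rho$-smooth.

\paragraph{The support function.}
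We have
\[
  h_{B_t}(e+\theta v)=\rho_t\bigl(\sqrt{1+\theta^2}-1\bigr)-\delta_t
  \le\frac{t^2\theta^2}{\omega(t)}-\frac{\omega(t)}6.
\]
For $t\ge\sigma$, the right side is negative because
$\theta\le\omega(t)/(3t)$. For $t\le\sigma$, it is at most
$\sigma^2\theta^2/\omega(\sigma)=\omega(\sigma)/9$.
\end{proof}

\end{document}
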